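# Almost Sure Convergence of Unbounded Functions of Extreme Order Statistics: An Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_n$ be the normalized vector of the $k$ largest among $n$ i.i.d. observations, with $k$ fixed, and let $H$ be its limit law. Suppose that the parent density is close in the upper tail to the density of a max-stable law $G$, as for exponential, uniform, Pareto and Cauchy parents, and that the normalizing constants are those of $G^{n+\alpha}$. Then the logarithmic averages of $f(Y_n)$ converge almost surely to $\int f\,dH$ for every $f\in L^1(H)$ if and only if $\alpha$ is rational. For irrational $\alpha$ they converge when $f\in L\log L$, and no weaker tail bound on $|f|$ is sufficient, even for smooth $f$. The exact moment condition is also found for a class of regular weights. For the class of Hörmann's weights with exponent $\rho$, the best condition is $f\in L^{1+1/\rho}(H)$.

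**AMS Classification.** Primary 60F15; Secondary 60G70, 11K99.

**Keywords**: Almost sure limit theorem; Order statistics; Unbounded functions; Weak type inequality; Multiplicative independence.

## 1 Introduction

The almost sure (a.s.) central limit theorem goes back to Brosamler (1988), Schatte (1988) and Lacey and Philipp (1990). It states that the partial sums $S_n$ of standardized i.i.d. variables satisfy

$$\frac1{\log N}\sum_{n=1}^N\frac1n f(S_n/\sqrt n)\to\int f\,d\Phi\quad a.s. \tag{1.1}$$

for bounded continuous $f$, where $\Phi$ is the standard normal law. Berkes et al. (1998) and Ibragimov and Lifshits (1998) admitted unbounded $f$, subject to conditions of continuity and growth.

For extremes, let $M_n^{(1)}\ge M_n^{(2)}\ge\cdots$ be the order statistics of i.i.d. variables $X_1,\dots,X_n$ with continuous distribution function $F$. Suppose that

$$P(M_n^{(1)}\le a_nx+b_n)\to G(x) \tag{1.2}$$

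for a nondegenerate $G$. For fixed $k$, the vector

$$Y_n=a_n^{-1}\big(M_n^{(1)}-b_n,\dots,M_n^{(k)}-b_n\big)$$

then has a limit law $H$, whose last marginal we call $H_k$. Given positive weights $d_n$ with $D_N=\sum_{n\le N}d_n$, the counterpart of (1.1) is

$$\frac1{D_N}\sum_{n\le N}d_nf(Y_n)\to\int f\,dH\quad a.s. \tag{1.3}$$

Here and below, finitely many undefined terms are omitted from sums.

For $k=1$ and $d_n=1/n$, Fahrner and Stadtmüller (1998) and Cheng et al. (1998) proved (1.3) for indicators of half-lines, and Fahrner (2000) treated a class of unbounded continuous functions. Hörmann (2006, 2007) showed that a.s. limit theorems hold with much larger weights. Peng, Li and Nadarajah (2009) used his conditions

$$\liminf_{n\to\infty} nd_n>0,\qquad n^\sigma d_n\ \text{is eventually nonincreasing for some }0<\sigma<1, \tag{1.4}$$

$$\limsup_{n\to\infty} nd_n(\log D_n)^\rho/D_n<\infty\quad\text{for some }\rho>0, \tag{1.5}$$

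to obtain (1.3) for every fixed $k$. Their test functions are indicators of orthants and bounded Lipschitz functions of the last coordinate.

This paper determines how far the class of test functions can be enlarged. Birkhoff's theorem suggests that integrability should be enough for logarithmic averages. The true answer depends on arithmetic. For standard exponential observations we prove that

$$\frac1{\log N}\sum_{n\le N}\frac1n f\big(M_n^{(1)}-\log n\big)\to\int f\,dG\quad a.s.$$

for every Borel function $f\in L^1(G)$. We also construct a smooth nonnegative $f\in L^1(G)$ for which

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n f\big(M_n^{(1)}-\log (n+\sqrt2)\big)=\infty\quad a.s.$$

Some smoothness of the parent is needed for such results. If $F$ is singular, then all the $Y_n$ lie in one fixed Lebesgue null set, and (1.3) fails for its indicator. We assume that $F$ has the same right endpoint $x^*$ as a max-stable law $G$, is absolutely continuous near $x^*$, and satisfies

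$$\frac{F'(x)}{G'(x)}=1+O\big(|\log(1-G(x))|^{-3}\big),\qquad x\uparrow x^*. \tag{1.6}$$

With a suitable location and scale for $G$, this covers the max-stable, exponential, logistic, uniform, Pareto and Cauchy laws. It does not cover the normal law. Thus the papers cited above allow more general parents, whereas we ask for no regularity of $f$.

Define $a(t)>0$ and $b(t)$ by $G^t(a(t)x+b(t))=G(x)$ for $t>0$. Under (1.6), relation (1.2) holds for every real $\alpha$ with

$$a_n=a(n+\alpha),\qquad b_n=b(n+\alpha). \tag{1.7}$$

To give an exact moment condition for an individual weight sequence, we assume

$$\frac{D_n}{nd_n}\asymp\ell(\log n),\qquad n\to\infty, \tag{1.8}$$

where $\ell(0)=0$, $\ell(1)=1$ and, for some $0<\gamma\le1$,

$$\lambda^\gamma\ell(s)\le\ell(\lambda s)\le\lambda\ell(s),\qquad\lambda\ge1,\ s>0. \tag{1.9}$$

The symbol $\asymp$ means that the ratio stays between two positive constants. By (1.9), $\ell$ is an increasing bijection of $[0,\infty)$. Put

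$$\Psi_0(t)=\ell^{-1}(t),\qquad\Psi_1(t)=t\Big(1+\int_1^{\Psi_0(t)\vee1}\frac{ds}{\ell(s)}\Big).$$

The function $\Psi_0$ corresponds to the counting function of Jamison et al. (1965) for weighted averages of independent variables. Three examples follow, with $\asymp$ referring to large arguments.

(a) If $d_n\asymp(\log n)^{\kappa-1}/n$ with $\kappa>0$, then $\ell(s)=s$, $\Psi_0(t)=t$ and $\Psi_1(t)=t(1+\log^+t)$.

(b) If $D_n=\exp((\log\log n)^\kappa)$ for large $n$, with $\kappa>1$, then $\Psi_0(t)\asymp t(\log t)^{\kappa-1}$ and $\Psi_1(t)\asymp t(\log t)^\kappa$.

(c) If $d_n\asymp(\log n)^r\exp((\log n)^\kappa)/n$ with $0<\kappa<1$ and $r\in\mathbb R$, then $\ell(s)=s^{1-\kappa}$ and $\Psi_1(t)\asymp\Psi_0(t)=t^{1/(1-\kappa)}$.

The main new step is a weak type inequality for sequences that are stationary under multiplication of the index (Lemma 4). It uses the identity $\log n=\sum_{m\mid n}\Lambda(m)$ as an averaging rule over divisors, as Alexeev et al. (2026) do in their work on primitive sets. The counterexample uses linear independence among the numbers $\log(n+\alpha)$, a tool from the work of Davenport and Heilbronn (1936) and Cassels (1961) on the Hurwitz zeta function. Linearly independent sampling times are also a known source of counterexamples in ergodic theory; see Bergelson et al. (1994).

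## 2 Main Results

Throughout, $k\in\mathbb N$ and $\alpha\in\mathbb R$ are fixed. For weights satisfying (1.8) and (1.9), set

$$\Psi=\begin{cases}\Psi_0,&\alpha\text{ rational},\\ \Psi_1,&\alpha\text{ irrational}.\end{cases}$$

**Theorem 1.** *Assume (1.6)–(1.9). Then (1.3) holds for every Borel function $f:\mathbb R^k\to\mathbb R$ with $\int\Psi(|f|)\,dH<\infty$.*

No weaker bound on the tail of $|f|$ is sufficient, even for smooth functions of one order statistic.

**Theorem 2.** *Assume (1.6)–(1.9). Let $U$ be any finite nonnegative random variable with $\mathbb E\Psi(U)=\infty$. Then there is a nonnegative $f\in C^\infty(\mathbb R)$ such that $H_k\{f>y\}\le P(U>y)$ for all $y\ge0$, and*

$$\limsup_{N\to\infty}\frac1{D_N}\sum_{n\le N}d_nf\big(a_n^{-1}(M_n^{(k)}-b_n)\big)=\infty\quad a.s.$$

**Corollary 1.** *Assume (1.6) and (1.7), and let $d_n=1/n$, or let $d_n$ be as in example (a). Then (1.3) holds for every Borel $f\in L^1(H)$ if and only if $\alpha$ is rational. For every $\alpha$, it holds whenever $\int|f|\log^+|f|\,dH<\infty$.*

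For Hörmann's class of weights as a whole, the answer does not depend on $\alpha$.

**Theorem 3.** *Assume (1.6) and (1.7), and let $\rho>0$.*

*(i) If $D_n\to\infty$ and (1.5) holds with this $\rho$, then (1.3) holds for every Borel $f\in L^{1+1/\rho}(H)$.*

*(ii) There are weights satisfying (1.4), and (1.5) with this $\rho$, for which the conclusion of Theorem 2 holds whenever $\mathbb EU^{1+1/\rho}=\infty$.*

The proof of Theorem 1 also applies to sums of stable variables.

**Theorem 4.** *Let $S_n$ be the partial sums of i.i.d. strictly stable variables of index $\beta\in(0,2]$, and assume (1.8) and (1.9). If $f$ is Borel and $\mathbb E\Psi_0(|f(S_1)|)<\infty$, then*

$$\frac1{D_N}\sum_{n\le N}d_nf(n^{-1/\beta}S_n)\to\mathbb Ef(S_1)\quad a.s.$$

*In particular, for standard normal summands, (1.1) holds for every Borel $f\in L^1(\Phi)$.*

## 3 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. The function $\tau=-\log G$ is a smooth decreasing bijection of the interval $\{0<G<1\}$ onto $(0,\infty)$, and

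$$\tau\big((y-b(t))/a(t)\big)=t\,\tau(y). \tag{3.1}$$

We apply $\tau$ to vectors coordinatewise.

Following Pickands (1971), take a Poisson process of unit intensity on $(0,\infty)^2$, and call the coordinates of a point its time and its height. Let $Z(t)$ list, in increasing order, the $k$ smallest heights among the points of time at most $t$. Put $\xi(t)=tZ(t)$, with last coordinate $\xi_k(t)$. The process $\xi$ is Markov. Since $(t,v)\mapsto(\lambda t,v/\lambda)$ preserves area,

$$(\xi(\lambda t))_{t>0}\overset d=(\xi(t))_{t>0},\qquad\lambda>0. \tag{3.2}$$

The law of $\tau^{-1}(\xi(1))$ is $H$, and $\xi_k(1)$ has density $v^{k-1}e^{-v}/(k-1)!$.

Let $I_j=\{n:2^j\le n+\alpha<2^{j+1}\}$, a set of $2^j$ integers, and let $W_j=D_{\max I_j}$. Sums over these blocks start at a fixed sufficiently large $j\ge1$. For Borel $g\ge0$ write

$$T_j(g)=\sum_{n\in I_j}d_ng(\xi(n+\alpha)),\qquad R_j(g)=2^{-j}\sum_{n\in I_j}g(\xi(n+\alpha)).$$

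Both are measurable with respect to $\mathcal G_j=\sigma(\xi(t):2^j\le t\le2^{j+1})$.

We record two consequences of (1.8) and (1.9). First, $\sum_{n\in I_j}d_n/D_n\asymp1/\ell(j)$, which tends to zero and is not summable. Since $W_{j-1}/W_j=\prod_{n\in I_j}(1-d_n/D_n)$, it follows that

$$W_j\to\infty,\qquad\frac{W_{j-1}}{W_j}\to1,\qquad\frac{T_j(g)}{W_j}\asymp\frac{R_j(g)}{\ell(j)}, \tag{3.3}$$

with deterministic constants independent of $j$ and $g$. Second, $\Psi_0\le\Psi_1$, $\Psi_0(t)\ge t$ for $t\ge1$, and

$$\Psi_\nu(\lambda t)\le2\lambda^{1+1/\gamma}\Psi_\nu(t),\qquad\lambda\ge1,\ \nu=0,1. \tag{3.4}$$

Indeed, (1.9) gives $\Psi_0(\lambda t)\le\lambda^{1/\gamma}\Psi_0(t)$. Also $\Psi_1(\lambda t)\le\lambda\Psi_1(t)+\lambda\Psi_0(\lambda t)$, because $\ell(s)\ge t$ for $s\ge\Psi_0(t)$.

Our first lemma replaces the sample by the Poisson process. Approximation by extremal processes is a standard tool here; see Fahrner (2001). Since $f$ is only measurable, we need exact equality.

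**Lemma 1.** *Under (1.6) and (1.7), the sample and the Poisson process can be coupled so that a.s. $\tau(Y_n)=\xi(n+\alpha)$ for all large $n$.*

**Proof.** For large $i$, let $E_i$ be the least height in the time strip $(i-1+\alpha,i+\alpha]$. These variables are independent and standard exponential. Put $v_i=3(\log i)/i$. By (1.6), $\tau(X_i)$ has density $e^{-v}+O(|\log v|^{-3})$ near zero. Hence the laws of $\tau(X_i)\wedge v_i$ and $E_i\wedge v_i$ are at total variation distance $O(i^{-1}(\log i)^{-2})$. Couple them maximally, independently for different $i$.

The $i$th strip has two points below $v_i$ with probability at most $v_i^2$. By the Borel–Cantelli lemma, there is a.s. an $i_0$ such that, for $i>i_0$, the set of heights below $v_i$ in the $i$th strip equals $\{\tau(X_i)\}\cap(0,v_i)$.

The numbers $\tau(X_i)$ with $i\le i_0$, and the heights up to time $i_0+\alpha$, are bounded away from zero. Moreover $v_n$ eventually decreases to zero. So for large $n$, the heights below $v_n$ up to time $n+\alpha$ are exactly the values $\tau(X_i)<v_n$ with $i\le n$. The probability that there are fewer than $k$ such heights is $O(n^{-2})$. A second use of the Borel–Cantelli lemma, together with (3.1), finishes the proof. □

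The next lemma is a Rosenthal inequality for the blocks. Its proof combines the correlation bound of Dembo et al. (2001) with the martingale decomposition of Gordin (1969).

**Lemma 2.** *Let $\eta_j$, $1\le j\le J$, be bounded and $\mathcal G_j$-measurable. For $q=2,4,8,\dots$,*

$$\mathbb E\Big|\sum_j(\eta_j-\mathbb E\eta_j)\Big|^q\le C_q\Big\{\Big(\sum_j\mathbb E\eta_j^2\Big)^{q/2}+\sum_j\mathbb E|\eta_j|^q\Big\}.$$

**Proof.** We may assume $\mathbb E\eta_j=0$. Set $\eta_j=0$ for all other $j$. Let $\mathbb E_i$ denote conditional expectation given $(\xi(t):t\le2^{i+1})$. By the Markov property, $\mathbb E_i\eta_j$ is a function of $\xi(2^{i+1})$ for $i<j$.

Fix $i<j$ and cut $(0,2^j]$ into $r=2^{j-i-1}$ equal time strips. The variable $\phi=\mathbb E_{j-1}\eta_j$ is a symmetric function of the $r$ i.i.d. configurations in these strips. Its conditional expectations $\phi_1,\dots,\phi_r$ given the single strips are orthogonal and have equal norms. Bessel's inequality gives $r\|\phi_1\|_2^2\le\|\phi\|_2^2$. As $\mathbb E_i\eta_j=\mathbb E_i\phi_1$, we obtain

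$$\|\mathbb E_i\eta_j\|_2\le2^{-(j-i-1)/2}\|\eta_j\|_2.$$

The operator $\mathbb E_i-\mathbb E$ has norm at most 2 on $L^\infty(\mathcal G_j)$. By Riesz–Thorin interpolation,

$$\|\mathbb E_i\eta_j\|_s\le2\cdot2^{-(j-i-1)/s}\|\eta_j\|_s,\qquad s\ge2.$$

Put $\chi_i=\sum_{j\ge i}\mathbb E_i\eta_j$ for $i\ge0$. This variable is $\mathcal G_i$-measurable, and Young's convolution inequality gives

$$\sum_i\mathbb E|\chi_i|^s\le C_s\sum_j\mathbb E|\eta_j|^s,\qquad s\ge2. \tag{3.5}$$

Since $\eta_i=\chi_i-\mathbb E_i\chi_{i+1}$,

$$\sum_j\eta_j=\chi_0+\sum_{i\ge1}(\chi_i-\mathbb E_{i-1}\chi_i).$$

The case $q=2$ follows by orthogonality. For $q\ge4$, the martingale Rosenthal inequality (Burkholder, 1973) gives

$$\mathbb E\Big|\sum_j\eta_j\Big|^q\le C\,\mathbb E\Big(\sum_{i\ge1}\mathbb E_{i-1}\chi_i^2\Big)^{q/2}+C\sum_i\mathbb E|\chi_i|^q.$$

Each $\mathbb E_{i-1}\chi_i^2$ is a function of $\xi(2^i)$, hence $\mathcal G_i$-measurable. By the lemma for $q/2$ and Jensen's inequality, the right side is at most

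$$C\Big\{\Big(\sum_i\mathbb E\chi_i^2\Big)^{q/2}+\Big(\sum_i\mathbb E\chi_i^4\Big)^{q/4}+\sum_i\mathbb E|\chi_i|^q\Big\}.$$

By Hölder's inequality, the middle term does not exceed the larger of the other two. Now (3.5) completes the induction. □

We use this inequality to reduce convergence to a bound on the tails of the block sums. The subsequence argument is that of Etemadi (1981).

**Lemma 3.** *Suppose $W_j\to\infty$ and $W_{j-1}/W_j\to1$. Let $g\ge0$ and $\mu=\mathbb Eg(\xi(1))<\infty$. If*

$$\sum_j\mathbb E\big[\min\{1,T_j(g)/W_j\}^q\big]<\infty \tag{3.6}$$

*for some $q>0$, then $D_N^{-1}\sum_{n\le N}d_ng(\xi(n+\alpha))\to\mu$ a.s.*

**Proof.** Increase $q$ so that it belongs to $\{2,4,8,\dots\}$. Write $T_j=T_j(g)$ and $T_j'=T_j\mathbb I\{T_j\le W_j\}$. By (3.6), $\sum_jP(T_j>W_j)<\infty$, so a.s. $T_j=T_j'$ for large $j$. The variables $g(\xi(n+\alpha))$ are identically distributed and integrable, hence uniformly integrable. Therefore

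$$\mathbb ET_j'=(\mu+o(1))(W_j-W_{j-1}).$$

Fix $\lambda>1$ and let $J_i$ be the first $j$ with $W_j\ge\lambda^i$. Then $W_{J_i}\sim\lambda^i$. Put

$$z_i(s)=\sum_{j\le J_i}\mathbb E(T_j'/W_{J_i})^s.$$

This is nonincreasing in $s$, and $z_i(1)\le\mu$. Summing a geometric series gives

$$\sum_iz_i(q)\le C\sum_j\mathbb E(T_j'/W_j)^q<\infty.$$

By Hölder's inequality, $z_i(2)^q\le z_i(1)^{q-1}z_i(q+1)\le\mu^{q-1}z_i(q)$. Lemma 2 with exponent $2q$ now yields

$$\mathbb E\Big|W_{J_i}^{-1}\sum_{j\le J_i}(T_j'-\mathbb ET_j')\Big|^{2q}\le Cz_i(q).$$

Thus the averages converge a.s. to $\mu$ along $N=\max I_{J_i}$. Since $g\ge0$, all limit points of the full sequence lie in $[\mu/\lambda,\lambda\mu]$. Let $\lambda\downarrow1$ along a sequence. □

The following inequality is the source of the gain for rational $\alpha$. It needs no mixing assumption.

**Lemma 4.** *Let $V_1,V_2,\dots$ be nonnegative, with $(V_{mn})_{n\ge1}\overset d=(V_n)_{n\ge1}$ for every $m\in\mathbb N$ and $\mu=\mathbb EV_1<\infty$. Put $A(s)=e^{-s}\sum_{n\le e^s}V_n$. Then, with an absolute constant $C$,*

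$$\int_1^\infty P(A(s)>\lambda s)\,ds\le\frac{C\mu}\lambda,\qquad\lambda>0.$$

**Proof.** Let $\Lambda$ be the von Mangoldt function. We use the identity $\log n=\sum_{m\mid n}\Lambda(m)$ and Mertens' bound

$$\sum_{m\le e^s}\frac{\Lambda(m)}m\le s+K,\qquad s\ge0, \tag{3.7}$$

where $K>0$ is an absolute constant. Let $A_m$ be defined like $A$ from the sequence $(V_{mn})_n$. Writing $s+K=\log n+(s-\log n+K)$, we get

$$(s+K)A(s)=\sum_{m\le e^s}\frac{\Lambda(m)}mA_m(s-\log m)+e^{-s}\sum_{n\le e^s}(s-\log n+K)V_n. \tag{3.8}$$

The last term is nonnegative. Its mean is at most $(K+1)\mu$, because $\sum_{n\le x}\log(x/n)\le x$.

For $y\ge0$ put $u(s,y)=\mathbb E(A(s)-y)_+$, so that $0\le u\le\mu$. The function $z\mapsto(z-y)_+$ is convex and 1-Lipschitz, and it vanishes at zero. After (3.8) is divided by $s+K$, the coefficients of the $A_m$ have sum at most one by (3.7). Since $A_m\overset d=A$, Jensen's inequality gives

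$$(s+K)u(s,y)\le\sum_{m\le e^s}\frac{\Lambda(m)}mu(s-\log m,y)+(K+1)\mu.$$

Integrate over $0\le s\le S$. By (3.7), the integral of the sum is

$$\int_0^Su(s,y)\sum_{m\le e^{S-s}}\frac{\Lambda(m)}m\,ds\le\int_0^S(S-s+K)u(s,y)\,ds.$$

Consequently

$$\int_0^S(2s-S)u(s,y)\,ds\le(K+1)\mu S. \tag{3.9}$$

Define

$$B(S,y)=S^{-2}\int_0^S(S-s)u(s,y)\,ds\in[0,\mu/2].$$

Its derivative in $S$ is $S^{-3}$ times the left side of (3.9). Hence

$$B(2S,y)\le B(S,y)+\frac{(K+1)\mu}{2S}. \tag{3.10}$$

On the other hand, $u(s,y)-u(s,2y)\ge yP(A(s)>2y)$. Take $y=\lambda S/8$. For $S/4\le s\le S/2$ we have $2y\le\lambda s$ and $S-s\ge S/2$. Together with (3.10), this gives

$$\begin{aligned}\frac\lambda{16}\int_{S/4}^{S/2}P(A(s)>\lambda s)\,ds&\le B(S,\lambda S/8)-B(S,\lambda S/4)\\&\le B(S,\lambda S/8)-B(2S,2\lambda S/8)+\frac{(K+1)\mu}{2S}.\end{aligned}$$

Sum over $S=4,8,16,\dots$. The terms containing $B$ telescope, and the total is at most $\mu/2+(K+1)\mu/4$. □

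We can now bound the tails of the block averages in terms of $\Psi$.

**Lemma 5.** *Assume (1.9). For $g\ge0$ and $V=g(\xi(1))$,*

$$\sum_jP\big(R_j(g)>2\ell(j)\big)\le C\,\mathbb E\Psi(V),$$

*where $C$ does not depend on $g$.*

**Proof.** We may assume $\mathbb E\Psi(V)<\infty$, so that $\mathbb EV<\infty$. Put $g_y=g\,\mathbb I\{g>y\}$. If $y\le\ell(j)$, then $R_j(g)>2\ell(j)$ implies $R_j(g_y)>\ell(j)$. Taking $y=\ell(j)$ and using Markov's inequality bounds the sum by

$$\mathbb E\Big[V\sum_{j\ge1:\,\ell(j)<V}\frac1{\ell(j)}\Big]\le\mathbb E\Psi_1(V).$$

This settles the irrational case.

Let $\alpha$ be rational with denominator $v$. By (3.2), Lemma 4 applies to $V_n=g(\xi(n/v))$. The numbers $v(n+\alpha)$, $n\in I_j$, are distinct positive integers below $v2^{j+1}$. Therefore

$$R_j(g)\le4vA(s)\quad\text{for }\log(v2^{j+1})\le s<\log(v2^{j+2}).$$

These intervals are disjoint and have length $\log2$, and $1\le s\le Cj$ on the $j$th one. Lemma 4 thus gives

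$$\sum_jP(R_j(g)>\lambda j)\le C\lambda^{-1}\mathbb Eg(\xi(1)),\qquad\lambda>0. \tag{3.11}$$

Split the indices into the classes $\mathcal C_r=\{j:2^r\le j/\ell(j)<2^{r+1}\}$, $r\ge0$. For a nonempty class put $y_r=\ell(\min\mathcal C_r)$. Applying (3.11) to $g_{y_r}$, we get

$$\sum_{j\in\mathcal C_r}P(R_j(g)>2\ell(j))\le\sum_jP\big(R_j(g_{y_r})>2^{-r-1}j\big)\le C2^r\,\mathbb E[V\,\mathbb I\{V>y_r\}].$$

The ratio $\Psi_0(t)/t$ is nondecreasing. So $V>y_r$ implies $2^r\le\Psi_0(y_r)/y_r\le\Psi_0(V)/V$. Summing over $r$ gives the bound $C\,\mathbb E\Psi_0(V)$. □

The last two lemmas prepare the counterexample. The first is a form of a lemma of Cassels (1961).

**Lemma 6.** *If $\alpha$ is irrational, there is a set $\mathcal A$ of integers $n>-\alpha$ such that the numbers $\log(n+\alpha)$, $n\in\mathcal A$, are linearly independent over $\mathbb Q$, and $\#(\mathcal A\cap I_j)\ge2^{j-1}$ for all large $j$.*

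**Proof.** Shifting the index, we may assume $0<\alpha<1$. If $\alpha$ is transcendental, a relation $\prod(n+\alpha)^{e_n}=1$ with integer exponents is an identity of rational functions, so every $e_n$ is zero. We may then take all $n\ge0$.

Let $\alpha$ be algebraic, and let $\mathfrak a$ be its denominator ideal in $\mathbb Q(\alpha)$. Cassels' lemma, also quoted as Lemma 2.2 of Chatterjee and Gun (2014), states the following. For all large $N$, with $M=\lfloor10^{-6}N\rfloor$, at least $0.51M$ integers $n\in(N,N+M]$ have a prime ideal dividing $(n+\alpha)\mathfrak a$ that divides no $(m+\alpha)\mathfrak a$ with $0\le m\le N+M$ and $m\ne n$.

Let $\mathcal A$ consist of those $n\ge0$ for which some prime ideal $\mathfrak p_n\nmid\mathfrak a$ divides $(n+\alpha)\mathfrak a$ but divides no $(m+\alpha)\mathfrak a$ with $0\le m<n$. A prime ideal appears for the first time at only one $n$, so the restriction $\mathfrak p_n\nmid\mathfrak a$ removes finitely many integers. Packing $I_j$ with consecutive intervals of Cassels' form gives

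$$\#(\mathcal A\cap I_j)\ge0.51(1-2\cdot10^{-6})2^j-O(1).$$

Finally, suppose $\prod_{n\in\mathcal A}(n+\alpha)^{e_n}=1$ is a nontrivial finite relation, and let $n$ be the largest index with $e_n\ne0$. The valuation of the product at $\mathfrak p_n$ is nonzero, a contradiction. □

From now on $\|x\|$ is the distance from $x$ to the nearest integer. The next lemma finds a frequency at which each block has a prescribed number of large clusters on the circle.

**Lemma 7.** *Assume (1.9). Let $\nu\in\{0,1\}$, with $\alpha$ irrational if $\nu=1$. For $j\in\mathcal J(h)=\{j\in\mathbb N:\sqrt h\le j\le\Psi_0(h)\}$ put*

$$q_j(h)=1\ \text{ if }\nu=0,\qquad q_j(h)=\lfloor h/\ell(j)\rfloor\ \text{ if }\nu=1,$$

*and put $q_j(h)=0$ for other $j$. For all sufficiently large $h$:*

*(i) $\sum_jq_j(h)\ge\Psi_\nu(h)/5$.*

*(ii) For each $\delta>0$ there are arbitrarily large $t$ such that, for all $j\in\mathcal J(h)$ and $r\in\mathbb Z$,*

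$$\#\{n\in I_j:\|t\log(n+\alpha)-r/q_j(h)\|\le\delta\}\ge2^{j-2}\ell(j)/h.$$

**Proof.** Note that $\Psi_0(h)\ge h$, and that $1\le\ell(j)\le h$ on $\mathcal J(h)$. For $\nu=0$, part (i) is immediate. Dirichlet's simultaneous approximation theorem gives arbitrarily large $t$ with $\|t\log(n+\alpha)\|\le\delta$ for all the finitely many $n$ involved. This proves (ii).

Let $\nu=1$ and $Q(x)=\int_1^xds/\ell(s)$. Since $s/\ell(s)$ is nondecreasing, $Q(e^u)$ is convex in $u\ge0$, and $Q(x)\ge\log x$. Hence $Q(\sqrt h)\le Q(h)/2\le Q(\Psi_0(h))/2$, and

$$\sum_jq_j(h)\ge\frac h2\sum_{j\in\mathcal J(h)}\frac1{\ell(j)}\ge\frac h2\Big(\frac12Q(\Psi_0(h))-1\Big).$$

This gives (i) for large $h$.

For (ii), we have $q_j(h)\le h\le2^{j-1}$ on $\mathcal J(h)$ when $h$ is large. Split $\mathcal A\cap I_j$ into $q_j(h)$ classes, each of size at least $2^{j-2}/q_j(h)\ge2^{j-2}\ell(j)/h$. Assign the target $r/q_j(h)$ to every member of the $r$th class. By Lemma 6 and Kronecker's theorem, there are arbitrarily large real $t$ for which every $t\log(n+\alpha)$ involved is within $\delta$ of its target modulo one. □

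**Proof of Theorem 1.** Splitting $f$ into positive and negative parts, we may assume $f\ge0$. Put $g=f\circ\tau^{-1}$. The hypothesis implies $\mathbb Eg(\xi(1))=\int f\,dH<\infty$. For $0<\varepsilon\le1$, apply Lemma 5 to $Cg/\varepsilon$ with $C$ large. By (3.3) and (3.4),

$$\sum_jP(T_j(g)/W_j>\varepsilon)\le C\varepsilon^{-1-1/\gamma}\int\Psi(f)\,dH.$$

Integrating against $q\varepsilon^{q-1}d\varepsilon$ gives (3.6) for $q>1+1/\gamma$. Lemmas 3 and 1 now give (1.3). □

**Proof of Theorem 2.** If $\mathbb E\Psi_0(U)=\infty$, take $\nu=0$. Otherwise $\alpha$ is irrational and $\mathbb EU<\infty$, and we take $\nu=1$. In both cases $\mathbb E\Psi_\nu(U)=\infty$.

*Step 1: parameters.* Put $\pi_i=P(2^i\le U<2^{i+1})$ for $i\ge1$, and discard the indices with $\pi_i=0$. Then $\sum_i\pi_i2^{\nu i}<\infty$, and $\sum_i\pi_i\Psi_\nu(2^i)=\infty$ by (3.4). The variable $\log\xi_k(1)$ has density $\exp(ku-e^u)/(k-1)!$. Let $L$ be the maximum of this density. Set $\delta_i=\varepsilon\pi_i$, with $\varepsilon>0$ so small that

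$$30L\varepsilon\le1,\qquad\sum_i\delta_i2^{\nu i}\le\tfrac12. \tag{3.12}$$

At least one endpoint of $\{0<G<1\}$ is infinite. We can therefore take $w_m=5m$ for all $m\ge1$, or $w_m=-5m$ for all $m\ge1$, so that the compact intervals $\{x:w_m\le\log\tau(x)\le w_m+4\}$ leave every bounded set. Put

$$K_m=[w_m+1,w_m+2],\qquad c_m=\min_{u\in K_m}\frac{\exp(ku-2e^u)}{(k-1)!}>0.$$

By (3.4) and the divergence above, we can choose disjoint finite index sets $\mathcal I_1,\mathcal I_2,\dots$ as follows. For $i\in\mathcal I_m$, the number $h_i=2^{i-1}/m$ is at least $m^2$ and is large enough for Lemma 7, and

$$\sum_{i\in\mathcal I_m}\delta_i\Psi_\nu(h_i)\ge2^m/c_m. \tag{3.13}$$

Write $q_{ij}=q_j(h_i)$. Since $q_{ij}\le2^{\nu i}$, (3.12) gives $\sum_i\delta_iq_{ij}\le1/2$ for every $j$.

*Step 2: frequencies.* Fix $m$. For each $i\in\mathcal I_m$ we shall choose $t_i\ge1$ as in Lemma 7(ii), with $h=h_i$ and $\delta=\delta_i$. For $j\in\mathcal J(h_i)$ let

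$$B_{ij}=\{u\in K_m:\ t_i(j\log2-u)\text{ is within }\delta_i\text{ of a multiple of }1/q_{ij}\},$$

and let $B_{ij}$ be empty for other $j$.

As $t_i\to\infty$, the set $B_{ij}$ occupies a fraction tending to $2\delta_iq_{ij}$ of any fixed subinterval of $K_m$. Only finitely many $j$ are involved. We can therefore choose the $t_i$ successively so that, for every $j$, $B_{ij}$ covers at least the fraction $\delta_iq_{ij}$ of the part of $K_m$ not covered by the earlier sets $B_{i'j}$. Then $B_j=\bigcup_{i\in\mathcal I_m}B_{ij}$ has Lebesgue measure

$$|B_j|\ge1-\exp\Big(-\sum_{i\in\mathcal I_m}\delta_iq_{ij}\Big)\ge\frac12\sum_{i\in\mathcal I_m}\delta_iq_{ij}.$$

By Lemma 7(i) and (3.13),

$$\sum_j|B_j|\ge\frac{2^m}{10c_m}. \tag{3.14}$$

*Step 3: the function.* For $i\in\mathcal I_m$ choose a smooth function $\varphi_i$ with $0\le\varphi_i\le2^{i-1}$ that equals $2^{i-1}$ on the compact set

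$$\{u\in[w_m+1,w_m+3]:\|t_iu\|\le2\delta_i\}$$

and vanishes outside the open set

$$\{u\in(w_m,w_m+4):\|t_iu\|<3\delta_i\}.$$

The latter set has measure at most $\lceil4t_i\rceil\cdot6\delta_i/t_i\le30\delta_i$. So (3.12) gives $P(\varphi_i(\log\xi_k(1))\ne0)\le\pi_i$.

Let $\varphi$ be the sum of all the $\varphi_i$. Define $f=\varphi\circ\log\tau$ on $\{0<G<1\}$, and $f=0$ elsewhere. By the choice of $w_m$, this is a locally finite sum of smooth functions on $\mathbb R$.

If $\varphi(u)>y\ge0$, then the largest $i$ with $\varphi_i(u)\ne0$ satisfies $2^i>y$. Therefore

$$H_k\{f>y\}\le\sum_{i:\,2^i>y}\pi_i\le P(U>y).$$

*Step 4: divergence.* Fix $m$ again, and let $\mathcal E_j\in\mathcal G_j$ be the event that $\log\xi_k(2^j)\in B_j$ and $Z$ is constant on $[2^j,2^{j+1}]$. Given $\xi(2^j)$, the second requirement has probability $\exp(-\xi_k(2^j))$. Hence $P(\mathcal E_j)\ge c_m|B_j|$, and (3.14) gives $\sum_jP(\mathcal E_j)\ge2^m/10$.

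By Lemma 2, the variance of $\sum_j\mathbb I_{\mathcal E_j}$ is at most $C\sum_jP(\mathcal E_j)$. By Chebyshev's inequality, the probability that no $\mathcal E_j$ occurs is at most $C2^{-m}$. Thus a.s., for all large $m$, one of the events $\mathcal E_j$ belonging to $m$ occurs.

On that event, $u=\log\xi_k(2^j)$ lies in $B_{ij}$ for some $i\in\mathcal I_m$, and $j\ge\sqrt{h_i}\ge m$. For every $n\in I_j$,

$$\log\xi_k(n+\alpha)=\log(n+\alpha)-(j\log2-u)\in[w_m+1,w_m+3].$$

By Lemma 7(ii) and the definition of $B_{ij}$, at least $2^{j-2}\ell(j)/h_i$ of these $n$ satisfy $\|t_i\log\xi_k(n+\alpha)\|\le2\delta_i$. For each of them, $\varphi(\log\xi_k(n+\alpha))\ge2^{i-1}=mh_i$.

With $g(v_1,\dots,v_k)=\varphi(\log v_k)$, this gives $R_j(g)\ge m\ell(j)/4$. By (3.3), $T_j(g)/W_j\ge cm$, where $c$ does not depend on $m$. For large $m$, Lemma 1 shows that the average in the theorem at $N=\max I_j$ is at least $cm$. Letting $m\to\infty$ completes the proof. □

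**Proof of Corollary 1.** Apply Theorem 1 with $\ell(s)=s$. For irrational $\alpha$, also apply Theorem 2 to a variable $U$ with $\mathbb EU<\infty=\mathbb E[U\log^+U]$. The resulting $f$ is integrable by the tail bound. □

**Proof of Theorem 3.** (i) Let $f\ge0$, $g=f\circ\tau^{-1}$, $V=g(\xi(1))$ and $\theta_j=1-W_{j-1}/W_j$. By (1.5),

$$\theta_j\le\sum_{n\in I_j}d_n/D_n\le C(\log W_{j-1})^{-\rho}\to0.$$

Hence $W_{j-1}/W_j\to1$, and $\theta_j\le C(\log W_j)^{-\rho}$ for large $j$. Also $\theta_j\le\log W_j-\log W_{j-1}$.

Take $q>1+1/\rho$. Let $\omega(z)=z^q$ for $0\le z\le1$, and $\omega(z)=1+q(z-1)$ for $z>1$. This function is convex, and

$$\min\{1,z\}^q\le\omega(z)\le qz\min\{1,z^{q-1}\}.$$

The variable $T_j(g)/W_j$ is a convex combination of copies of $\theta_jV$, so $\mathbb E\omega(T_j(g)/W_j)\le\mathbb E\omega(\theta_jV)$. Summing over large $j$ and comparing with an integral gives

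$$\sum_j\mathbb E\omega(\theta_jV)\le q\,\mathbb E\Big[V\int_0^\infty\min\{1,(CVs^{-\rho})^{q-1}\}\,ds\Big]\le C\,\mathbb EV^{1+1/\rho}<\infty.$$

Thus (3.6) holds, and Lemmas 3 and 1 apply.

(ii) Take $d_n=\exp((\log n)^\kappa)/n$ with $\kappa=1/(1+\rho)$. Then

$$D_n\sim\kappa^{-1}(\log n)^{1-\kappa}\exp((\log n)^\kappa).$$

Condition (1.4) holds, and so does (1.5), since $\kappa\rho=1-\kappa$. Also (1.8) holds with $\ell(s)=s^{1-\kappa}$, so that $\Psi(t)\ge\Psi_0(t)=t^{1+1/\rho}$. Apply Theorem 2. □

**Proof of Theorem 4.** Write $S_n=S(n)$ for a strictly stable Lévy process $S$, and put $\xi(t)=t^{-1/\beta}S(t)$ and $\alpha=0$. Lemmas 2, 3 and 5 use only three properties of $\xi$: the invariance (3.2), the Markov property, and the fact that $\xi(rt)$ is a symmetric function of $r$ i.i.d. pieces, the first of which determines $\xi$ on $(0,t]$. All three hold here, the pieces being the increment processes of $S$ over consecutive intervals of length $t$. The proof of Theorem 1 therefore applies with $g=f_+$ and $g=f_-$, and no coupling is needed. □
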